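# Monotonicity of spatio-temporal Granger causality: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a static model to a time-varying system can hide the influence of one signal on another. The main theorem of Luo et al. (2013) makes this precise: neither the cumulative nor the average Granger causality decreases when the time windows are subdivided. The original argument for the average causality rests on a constrained optimisation problem. Here we write both causalities in terms of the fraction of prediction error that the driving signal removes. The theorem then follows in a few lines from the Cauchy–Schwarz and Jensen inequalities, with no auxiliary lemma and no additional hypothesis. The same lines also determine all cases of equality.

## Introduction

Granger causality is widely used to measure directed influence between time series in economics and neuroscience. It originates with Wiener (1956) and Granger (1969), and asks how much the past of one series improves the prediction of another. The usual index is the logarithm of the ratio of two prediction errors (Geweke, 1982). For Gaussian variables, this index is twice the transfer entropy (Barnett et al., 2009).

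When the couplings change over time, a single fit blends different regimes. Short windows were used to address this in (Ding et al., 2000), and Kalman filtering in (Havlicek et al., 2010). In (Luo et al., 2013), the fits on separate windows were combined into two global indices, the *cumulative* and *average Granger causalities*. Their Theorems B1 and B4 state that both are monotone under refinement of the windows. The second is the difficult one. It was derived from a logarithmic inequality, their Lemma B3, which was approached through Lagrange multipliers and the Karush–Kuhn–Tucker conditions. We know of no other published proof of the theorem.

Closely related inequalities are known in information theory. The lower bound of Médard (2000) on the rate of a fading channel cannot exceed the rate with perfect channel knowledge; see (Pastore et al., 2014, Eqs. (10) and (35)). This is the constant-noise case of that lemma, obtained through differential entropy and the maximum-entropy property of the Gaussian law. Convexity of Gaussian mutual information in various covariance parameters was studied in (Diggavi and Cover, 2001; Kim and Kim, 2006; Liardi et al., 2025). None of these results is used below.

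This paper has two aims:

(1) To prove both monotonicity theorems directly, under the original hypotheses (Appendices A and B).

(2) To read off from that proof when a refinement leaves the causalities unchanged, and to recover their upper and lower bounds (Appendix C).

## Materials and Methods

*Time-varying Model*

The setting is that of (Luo et al., 2013). Let

$$x^{t+1}=a(t)x^t+b(t)y^t+n(t),\qquad t=1,\dots,T.$$

The regressors $x^t$ and $y^t$ are centred, have unit variance, and have a correlation $c$ that does not depend on $t$. The noise $n(t)$ is centred, is uncorrelated with both regressors, and has variance $\sigma^2(t)>0$. It need not be Gaussian.

*Cumulative and Average Granger Causalities*

A *change-point set* $S=\{1=t_0<\dots<t_m=T+1\}$ divides $\{1,\dots,T\}$ into the windows $\{t_{k-1},\dots,t_k-1\}$. For a window $I$ with $|I|$ points, the restricted and full prediction errors are

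$$r_I=\min_{\alpha}\frac1{|I|}\sum_{t\in I}E(x^{t+1}-\alpha x^t)^2,\qquad f_I=\min_{\alpha,\beta}\frac1{|I|}\sum_{t\in I}E(x^{t+1}-\alpha x^t-\beta y^t)^2 .$$

The cumulative and average causalities from $y$ to $x$ are

$$F^{(c,S)}=\log\frac{\sum_I|I|\,r_I}{\sum_I|I|\,f_I},\qquad F^{(a,S)}=\frac1T\sum_I|I|\log\frac{r_I}{f_I},$$

where the sums run over the windows of $S$. As in the original theorems, these are the theoretical values and not finite-sample estimates.

## Results

*Monotonicity under Refinement*

For any two change-point sets $S_1\subseteq S_2$,

$$F^{(c,S_1)}\le F^{(c,S_2)}\qquad\text{and}\qquad F^{(a,S_1)}\le F^{(a,S_2)} .$$

These are Theorems B1 and B2 below. The window lengths, the signs of the coefficients and the variation of the noise level are unrestricted. The spatio-temporal index is a mean of these causalities over voxel pairs, so it is monotone whenever every pair follows the model.

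*Equality and Extreme Values*

Theorem C1 characterises equality for each index. Corollary C2 shows that the static model gives the smallest value and the true change-point set the largest.

## Discussion

*Source of the Simplification*

The original proof expresses the causality through the variances of $a(t)$ and $b(t)$ within a window, and then has to track how these variances decompose under subdivision. We keep only the mean coupling and the restricted error. The first averages exactly, and the second is a minimum, so its behaviour under subdivision is immediate.

For the cumulative index, our argument is essentially a condensed form of the original. The gain is in the average index, where the lemma and the optimisation problem are replaced by the single line (B3). The ingredients of that line are classical: convexity of $b^2/r$, and composition with an increasing convex function (Boyd and Vandenberghe, 2004, Sections 3.1.5 and 3.2.4). The quantity $1-b^2/r$ is also the linear estimation error that appears in Médard's argument.

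*A Step in the Original Argument*

The arXiv version of (Luo et al., 2013) proves its Lemma B3 by asserting that an auxiliary function $\tilde V$ has maximum zero. In the notation used there, the values $p=(\frac12,\frac12)$, $(c_1,c_2)=(1,1)$ and $(\sigma_1^2,\sigma_2^2)=(1,3)$ give $\tilde V=\frac12\log\frac98>0$, so that step fails. The lemma itself is true. It is given by the last two inequalities of (B3), which hold for arbitrary weights, with $b_J=c_J$ and $r_J=c_J^2+\sigma_J^2$.

## Conclusions

Merging windows averages the coupling and cannot lower the restricted prediction error. These two facts, together with the Cauchy–Schwarz and Jensen inequalities, prove the monotonicity of both Granger causalities.

## Appendix A: The two prediction errors

We may take $c=0$, as Luo et al. do. If $|c|=1$, then $y^t=\pm x^t$ and every causality is zero. Otherwise, replacing $y^t$ by $(y^t-cx^t)/\sqrt{1-c^2}$ preserves the form of the model and both families of predictors. With $c=0$,

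$$E(x^{t+1}-\alpha x^t-\beta y^t)^2=(a(t)-\alpha)^2+(b(t)-\beta)^2+\sigma^2(t).\tag{A1}$$

Only the right-hand side is used from now on, so $a$ and $b$ may be any real sequences and $\sigma^2$ any positive sequence.

Let $a_I$ and $b_I$ be the means of $a(t)$ and $b(t)$ over $I$. In the mean of (A1) over $I$, the unique optimal $\alpha$ is $a_I$. The terms containing $\beta$ are $\beta^2-2\beta b_I$, and their minimum is $-b_I^2$. Hence $f_I=r_I-b_I^2$, and this is positive because $\sigma^2(t)>0$.

Put $h(s)=-\log(1-s)$, which is strictly increasing and strictly convex on $[0,1)$. Then

$$F^{(c,S)}=h\!\left(\frac{\sum_I|I|\,b_I^2}{\sum_I|I|\,r_I}\right),\qquad F^{(a,S)}=\frac1T\sum_I|I|\,h\!\left(\frac{b_I^2}{r_I}\right).\tag{A2}$$

## Appendix B: Monotonicity of the two causalities

Let $S_1\subseteq S_2$. Each window $I$ of $S_1$ is a disjoint union of windows $J$ of $S_2$. Write $\langle u_J\rangle=\sum_{J\subseteq I}\frac{|J|}{|I|}u_J$ for the weighted mean over them. Then

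$$b_I=\langle b_J\rangle,\qquad r_I\ge\langle r_J\rangle .\tag{B1}$$

The equality holds by the definition of a mean. The inequality holds because the coefficient $\alpha=a_I$ that is optimal on $I$ has restricted error at least $r_J$ on each $J$.

*Monotonicity of the cumulative causality.*

**Theorem B1.** *If $S_1\subseteq S_2$, then $F^{(c,S_1)}\le F^{(c,S_2)}$.*

*Proof.* By (B1), $b_I^2\le\langle b_J^2\rangle$ and $r_I\ge\langle r_J\rangle$. Multiply by $|I|$ and sum over $I$. In the first formula of (A2), refinement therefore cannot lower the numerator or raise the denominator. □

*Monotonicity of the average causality.*

**Theorem B2.** *If $S_1\subseteq S_2$, then $F^{(a,S_1)}\le F^{(a,S_2)}$.*

*Proof.* The Cauchy–Schwarz inequality gives

$$\langle b_J\rangle^2=\Big\langle \sqrt{r_J}\cdot\frac{b_J}{\sqrt{r_J}}\Big\rangle^2\le\langle r_J\rangle\Big\langle\frac{b_J^2}{r_J}\Big\rangle .\tag{B2}$$

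Applying (B1), (B2) and Jensen's inequality in turn,

$$h\!\left(\frac{b_I^2}{r_I}\right)\le h\!\left(\frac{\langle b_J\rangle^2}{\langle r_J\rangle}\right)\le h\!\left(\Big\langle\frac{b_J^2}{r_J}\Big\rangle\right)\le\Big\langle h\!\left(\frac{b_J^2}{r_J}\right)\Big\rangle .\tag{B3}$$

All arguments of $h$ lie in $[0,1)$, since each $b_J^2/r_J$ does. Multiply by $|I|/T$ and sum over $I$. □

## Appendix C: Equality and bounds

*Cases of equality.*

**Theorem C1.** *Let $S_1\subseteq S_2$, with windows $I$ and $J$ as above.*

*(i) $F^{(c,S_1)}=F^{(c,S_2)}$ if and only if either $b_J=0$ for every window $J$ of $S_2$, or $(a_J,b_J)=(a_I,b_I)$ whenever $J\subseteq I$.*

*(ii) $F^{(a,S_1)}=F^{(a,S_2)}$ if and only if, within each $I$, either all $b_J$ vanish or the triple $(a_J,b_J,r_J)$ does not depend on $J$.*

*Proof.* The optimal $\alpha$ on each window is unique. Hence $r_I=\langle r_J\rangle$ exactly when $a_J=a_I$ for all $J\subseteq I$.

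(i) If every $b_J$ vanishes, both causalities are zero. Otherwise the numerator in (A2) is positive for $S_2$, and equality holds exactly when both numerator and denominator are unchanged. This means that $b_I^2=\langle b_J^2\rangle$ and $r_I=\langle r_J\rangle$ for every $I$, which is the second alternative.

(ii) Equality holds exactly when all three steps of (B3) are equalities for every $I$. Either stated condition ensures this. Conversely, suppose that all three are equalities and that some $b_J\neq0$ within $I$. Strict convexity makes $b_J^2/r_J$ constant in $J$, and hence nonzero. Equality in (B2) makes $b_J/r_J$ constant. Dividing shows that $b_J$ is constant, and then so is $r_J$. Since $b_I\ne0$, equality in the first step forces $r_I=\langle r_J\rangle$, so $a_J=a_I$. □

The equality criteria in (Luo et al., 2013) omit the condition on $a_J$, but it is needed. For $T=2$, $a=(1,-1)$ and $b\equiv\sigma^2\equiv1$, splitting the window raises both causalities from $\log\frac32$ to $\log 2$.

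*Upper and lower bounds.*

The following recovers Corollaries B2 and B5 of (Luo et al., 2013).

**Corollary C2.** *Let $S_0=\{1,T+1\}$, and let $S_*$ be a change-point set on whose windows $a$, $b$ and $\sigma^2$ are constant. Then, for every change-point set $S$ and for $e\in\{a,c\}$,*

$$F^{(e,S_0)}\le F^{(e,S)}\le F^{(e,S_*)} .$$

*For the cumulative causality, it suffices that $a$ and $b$ be constant on the windows of $S_*$.*

*Proof.* Apply Theorems B1 and B2 to $S_0\subseteq S\subseteq S\cup S_*$. Theorem C1 gives $F^{(e,S\cup S_*)}=F^{(e,S_*)}$. □

For the average causality, changes in the noise level must count as change-points. For $T=2$, $a\equiv0$, $b\equiv1$ and $\sigma^2=(1,3)$, splitting the window raises it from $\frac12\log\frac94$ to $\frac12\log\frac83$.
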